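# Sequential Convex Programming Gives a Polynomial-Time Approximation Scheme for Nonconvex Regression with Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a global guarantee for a sequential convex programming method. We minimize, over a ball of fixed radius in $\mathbb{R}^q$, an average of bounded Lipschitz losses of linear measurements, subject to a fixed number of constraints of the same kind. The losses may be nonconvex and the responses arbitrary. The measurement vectors are a sufficiently large polynomial number of independent samples from an unknown law with a fixed sub-Gaussian constant. For every fixed additive accuracy, $O(\log q)$ rounds of a penalized semidefinite relaxation reach a nearly feasible and nearly globally optimal point with inverse-polynomial probability. Restarts therefore give a randomized polynomial-time approximation scheme. Under the randomized exponential time hypothesis, no such scheme exists for sub-exponential laws. As an application, we solve robust linear regression in polynomial time up to its information-theoretic breakdown point, for every sub-Gaussian design with a dimension-free small-ball bound. Without noise, recovery is exact after finitely many rounds.**

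## I. Introduction

We study nonconvex optimization problems of the form

$$\underset{z\in\mathbb{R}^q,\ \|z\|\le R}{\text{minimize}}\quad f_0(z) \tag{1a}$$

$$\text{subject to}\quad f_k(z)\le c_k\qquad k\in\{1,\dots,m\} \tag{1b}$$

where $c_k\in[0,1]$ and

$$f_k(z)\triangleq\frac1n\sum_{i=1}^n \ell_{ki}(a_i^\top z). \tag{2}$$

The vectors $a_i$ are the rows of a design matrix, and each loss $\ell_{ki}:\mathbb{R}\to[0,1]$ is $L$-Lipschitz. Responses are part of the losses. The main examples are the difference of convex programs that arise from outlier detection with SCAD or capped $\ell_1$ regularization [1], [2], [3].

Such problems are commonly treated by solving a sequence of convex approximations [1], [4]. Kheirandishfard et al. [1] add to a convex relaxation a penalty centered at the current guess. They give conditions under which the relaxation is lossless, namely a guess close to the feasible set and a nonsingular constraint Jacobian. They then apply the method from random starting points to robust regression, and report good outlier identification. Their analysis is local. It leaves open whether a sequence of penalized relaxations can find a global solution, and how many outliers it can correct.

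Existing answers need a special design. For Gaussian rows, $\ell_1$ regression corrects any fraction of corrupted responses below about $0.239$, and no more [5], [6]. The sum-of-squares methods of [7], [8], [9] reach $1/2$, and go further by returning lists, if the anti-concentration of the design has a low-degree certificate. Such certificates are known for Gaussian and similar rotationally invariant laws. The paper [10] constructs certificates of quasi-polynomial size for further families, including certain product laws. The paper [11] certifies the moments of every sub-Gaussian law, which makes estimators such as [12] applicable, but their guarantees need a small fraction of outliers. For arbitrary responses, the papers [13], [14] reduce the dimension by using the Gaussian law. Polynomial regression [15] handles more laws, but it returns a predictor and not a vector $z$.

In this paper, we introduce a penalty that makes a semidefinite relaxation of (1a)–(1b) nearly lossless for **every sub-Gaussian design**. The dual solution tells us how to update the guess, and no assumption on the initial point is needed. With the sub-Gaussian constant, $L$, $R$ and $m$ fixed, and with $n$ a large enough polynomial in $q$, we prove the following.

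- The problem can be solved globally, to any fixed additive accuracy, in randomized polynomial time (Theorem 2).
- This fails for sub-exponential designs, under the randomized exponential time hypothesis (Theorem 3).
- Under a small-ball bound, robust regression can be solved up to the optimal breakdown point, even when outliers also corrupt the rows. No certificate of anti-concentration is needed (Theorem 4).

To our knowledge, neither algorithmic result was known for general sub-Gaussian designs, even in quasi-polynomial time. The degree of our running time is very large, so the results concern tractability and not practical speed.

Several ingredients come from earlier work. The alternative between successful rounding and progress in entropy is in the spirit of [16]. The update is matrix multiplicative weights [17], and the relaxation of the operator norm ball is the one used for the noncommutative Grothendieck inequality [18]. Theorem 1 is related to the near-normality of typical projections [19]. Its proof uses the convex order comparison of van Handel [20] and a coupling idea of Hua, Song and Tudose [21]. We prove both in the form we need.

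### A. Notations

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The letter $\xi$ denotes a standard Gaussian vector. We write $\mathcal D$ for the class of random vectors $b$ with $\mathbb{E}\varphi(b)\le\mathbb{E}\varphi(\xi)$ for every convex function $\varphi$. We assume $q\ge2$ and often use $(2j-1)!!\le j^j$. Losses are given by evaluation oracles. Gaussian sampling and spectral decomposition are treated as exact, and semidefinite programs are solved only to a fixed accuracy.

## II. Problem Formulation and Theoretical Results

Given a level $c_0\in[0,1]$, consider the problem

$$\underset{\|z\|\le R}{\text{minimize}}\quad f(z)\triangleq\max_{0\le k\le m}\{f_k(z)-c_k\} \tag{3}$$

and let $f^\star$ be its optimal value. It suffices to solve (3) within an error $\delta'$. Indeed, suppose that (1a)–(1b) is feasible. Try the levels $c_0$ on a grid of step $\delta'$, and keep the smallest one whose answer has $f\le\delta'$. That answer violates (1b) by at most $\delta'$, and its objective exceeds the optimum by at most $2\delta'$.

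**Assumption 1.** *The clean rows $\bar a_1,\dots,\bar a_n$ are independent copies of a random vector $a\in\mathbb{R}^q$ such that $\mathbb{E}\exp((u^\top a)^2/K^2)\le2$ for every unit vector $u$.*

The observed rows satisfy $a_i=\bar a_i$ for $i$ in an unknown set $G$, and the other rows are arbitrary. Let $f_k^G$ and $f^G$ be defined by (2) and (3) with the sums restricted to $G$, keeping the factor $1/n$. In the basic case no row is altered, and $f^G=f$.

Let $C_*$ be the absolute constant of Lemma 1. To describe the algorithm, we rescale $z$ and the rows so that $R=1$ and $K=1/C_*$. The losses are then $\lambda$-Lipschitz, where $\lambda\triangleq\max\{1,C_*KLR\}$ in terms of the original parameters. For an accuracy $\delta\in(0,1]$, let $d$ be the smallest even integer with $d\ge(48\lambda/\delta)^2$, and set

$$\tau\triangleq\frac{\delta}{(m+1)(32d)^d},\qquad \eta\triangleq\frac4{\tau^2},\qquad s_0\triangleq\sqrt{\frac{\delta}{\eta}},\qquad B\triangleq\frac{20}{s_0},\qquad \theta\triangleq\frac{s_0}{4B^2}. \tag{4}$$

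Append a slack coordinate to $z$ to obtain a unit vector $x\in\mathbb{R}^{q+1}$, and append a zero to each row. Define

$$X(x)\triangleq\frac12\begin{bmatrix}1\\x\end{bmatrix}\begin{bmatrix}1\\x\end{bmatrix}^\top ,$$

which is positive semidefinite with unit trace. We use the moment relaxation of [22].

**Definition 1.** *A pseudo-expectation is a linear functional $\tilde{\mathbb{E}}$ on polynomials in $x$ of degree at most $2d$ such that $\tilde{\mathbb{E}}1=1$, $\tilde{\mathbb{E}}p^2\ge0$ and $\tilde{\mathbb{E}}[(\|x\|^2-1)p]=0$, whenever the degrees allow. Its Gaussian rounding is the Gaussian vector $w$ with $\mathbb{E}w=\tilde{\mathbb{E}}x$ and $\mathbb{E}ww^\top=\tilde{\mathbb{E}}xx^\top$.*

**Definition 2.** *Let $\mathcal N$ be the set of covariances of centered Gaussian symmetric $(q+2)\times(q+2)$ matrices $M$ with $\mathbb{E}M^2\preceq I$. For a guess $\check X\succeq0$ of unit trace, the penalty is*

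$$g_{\check X}(\tilde{\mathbb{E}})^2\triangleq\max_{\mathcal C\in\mathcal N}\ \mathbb{E}_{M\sim\mathcal C}\,\tilde{\mathbb{E}}\langle M,X(x)-\check X\rangle^2 . \tag{5}$$

Lemma 4 constructs polynomials $p_{ki}\le\ell_{ki}$ of degree at most $d$ that approximate the losses. Put

$$\tilde f(\tilde{\mathbb{E}})\triangleq\max_{0\le k\le m}\Big\{\frac1n\sum_{i=1}^n\max\{0,\tilde{\mathbb{E}}p_{ki}(a_i^\top x)\}-c_k\Big\}.$$

The penalized relaxation is

$$\underset{\tilde{\mathbb{E}}}{\text{minimize}}\quad \tilde f(\tilde{\mathbb{E}})+\eta\, g_{\check X}(\tilde{\mathbb{E}})^2 \tag{6a}$$

$$\text{subject to}\quad \tilde{\mathbb{E}}\text{ is a pseudo-expectation.} \tag{6b}$$

The expression maximized in (5) is bilinear in $(\tilde{\mathbb{E}},\mathcal C)$, and both variables range over compact sets defined by linear matrix inequalities. Hence (6a)–(6b) is a semidefinite program of size polynomial in $n$ and $q^d$. Solving it to duality gap $\delta$ gives a pair $(\tilde{\mathbb{E}},\mathcal C)$ such that

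$$\tilde f(\tilde{\mathbb{E}})+\eta\, g_{\check X}(\tilde{\mathbb{E}})^2\le\tilde f(\tilde{\mathbb{E}}')+\eta\,\mathbb{E}_{M\sim\mathcal C}\,\tilde{\mathbb{E}}'\langle M,X(x)-\check X\rangle^2+\delta \tag{7}$$

for every pseudo-expectation $\tilde{\mathbb{E}}'$.

A small penalty does not force $\tilde{\mathbb{E}}$ to concentrate near a point. The uniform law on a high-dimensional sphere has a small penalty for a suitable guess. The first theorem shows that Gaussian rounding nevertheless loses almost nothing, with a bound independent of the dimension.

**Theorem 1.** *Let $a$ satisfy the bound of Assumption 1. If $g_{\check X}(\tilde{\mathbb{E}})\le\tau$ for some $\check X$ and some $\tau\ge0$, then the Gaussian rounding $w$ satisfies*

$$\mathbb{E}_a\big|\tilde{\mathbb{E}}(a^\top x)^j-\mathbb{E}_w(a^\top w)^j\big|\le(4C_*Kj)^j\,\tau\qquad j\in\{1,\dots,d\}. \tag{8}$$

*Proof.* The proof is given in Section IV. □

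It remains to find a guess at which the penalty is small and the relaxed objective is nearly optimal. Algorithm 1 does this by moving the guess along a random matrix drawn from the dual solution.

**Algorithm 1** Penalized Relaxation with Dual Sampling

**Input:** rows, losses, levels, and $\delta$

1. $H\leftarrow0$ and $T\leftarrow\lceil6400\,s_0^{-4}\log(q+2)\rceil+1$
2. **for** $T$ rounds **do**
3. $\quad\check X\leftarrow e^H/\operatorname{tr}e^H$
4. $\quad$solve (6a)–(6b) to obtain $(\tilde{\mathbb{E}},\mathcal C)$ satisfying (7)
5. $\quad$draw the Gaussian rounding $w$ and record the first $q$ entries of $w/\max\{1,\|w\|\}$
6. $\quad$draw $M\sim\mathcal C$ and clip its eigenvalues to $[-B,B]$ to obtain $\bar M$
7. $\quad H\leftarrow H+\theta\bar M$

**Output:** the recorded points

**Theorem 2.** *Let Assumption 1 hold. There is a constant $C$, depending only on $KLR$, $m$ and $\delta$, such that for $n\ge Cq^{d+2}$ the clean rows have the following property with probability at least $1-1/(2q)$. For every choice of $G$, of the other rows, of the losses and of the levels, Algorithm 1 performs at most $C\log q$ rounds and, with probability at least $q^{-C}$, records a point $z$ with $\|z\|\le R$ and*

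$$f^G(z)\le f^\star+9\delta. \tag{9}$$

*In particular, if no row is altered, the best point from $\lceil nq^C\rceil$ independent runs is within $9\delta$ of the global minimum of (3), with probability at least $1-e^{-n}$.*

*Proof.* The proof is given in Section IV. □

The losses may be chosen after the rows are seen, and the algorithm uses nothing about the law of $a$ except $K$. The proof gives $C\le(m+1)^4e^{O(d\log d)}$. The next theorem shows that the tail condition cannot be weakened to sub-exponential tails.

**Theorem 3.** *There are an absolute constant $K$ and a 1-Lipschitz loss $\ell:\mathbb{R}\to[0,1]$ with the following property. Consider the laws with identity covariance and $\mathbb{E}\exp(|u^\top a|/K)\le2$ for all unit $u$. Suppose that, for some $C$, a randomized polynomial-time algorithm, given any $n\ge q^C$ independent rows from any such law, minimizes $\frac1n\sum_i\ell(a_i^\top z)$ over the unit ball within $10^{-5}$ with probability at least $3/4$. Then 3-SAT with $N$ clauses can be solved in randomized time $\exp(\sqrt N\operatorname{polylog}N)$.*

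*Proof.* The proof is given in Section IV. □

## III. Applications

### A. Nonconvex Penalized Regression

The outlier detection problem of [1], [2] is

$$\underset{z,\gamma,\zeta}{\text{minimize}}\quad\|\zeta\|^2+\bar\eta\sum_{i=1}^nr(\gamma_i)\qquad\text{subject to}\quad y=Az+\gamma+\zeta. \tag{10}$$

Eliminating $\gamma$ and $\zeta$ leaves the objective $\sum_i\phi(y_i-a_i^\top z)$, where $\phi(t)=\inf_\gamma\{(t-\gamma)^2+\bar\eta\, r(\gamma)\}$. Suppose that $r$ is nonnegative and bounded, as SCAD and capped $\ell_1$ are. Then $\phi$ is bounded. It is also Lipschitz, since $\sqrt\phi$ is an infimum of 1-Lipschitz functions. For fixed $r$ and $\bar\eta$, Theorem 2 therefore solves (10) over a ball of fixed radius, within any fixed additive error per sample, for every response vector $y$.

### B. Recovery up to the Optimal Breakdown Point

Suppose that $|G|\ge(1-\varepsilon)n$ and

$$y_i=a_i^\top z^\circ+\zeta_i\quad(i\in G),\qquad\frac1n\sum_{i\in G}|\zeta_i|\le\sigma. \tag{11}$$

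An adversary who sees the clean rows chooses $z^\circ$, $G$, the noise, and all pairs $(a_i,y_i)$ with $i\notin G$. Neither $\sigma$ nor a bound on $\|z^\circ\|$ is known.

**Assumption 2.** *There are $\rho>0$ and $h\in[0,1)$ such that $\mathbb{P}(|u^\top a|\le\rho)\le h$ for every unit vector $u$.*

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\varepsilon<(1-h)/2$. There is a constant $C=C(K,\rho,h,\varepsilon)$ and a procedure whose stages each consist of polynomially many runs of Algorithm 1 on a capped $\ell_1$ loss. If $n\ge q^C$, then with probability at least $1-1/q$ over the clean rows, the following hold for all data satisfying (11).*

1. *After $N$ stages, $\|z-z^\circ\|\le C(\sigma+2^{-N}\|z^\circ\|)$.*
2. *If $\sigma=0$, then $O(n\log n)$ stages and at most $n$ linear programs return $z^\circ$ exactly, whatever the magnitudes of the outliers.*

*The internal randomness causes failure with probability at most $e^{-n}$ per stage.*

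*Proof.* The proof is given in Section IV. □

The threshold $(1-h)/2$ is optimal. Suppose that $\mathbb{P}(u^\top a=0)=h$ for a unit vector $u$, and that $\varepsilon>(1-h)/2$. With probability tending to one, the rows with $u^\top a_i\ne0$ split into two sets of size at most $\varepsilon n$. Responses generated by $z^\circ$ on one set and by $z^\circ+u$ on the other are consistent with both vectors.

If the one-dimensional marginals have uniformly bounded densities, then $h$ can be made arbitrarily small, and Theorem 4 covers every $\varepsilon<1/2$.

### C. Linear Classification

Let $(a_i,y_i)$ be independent copies of $(a,y)$, with an arbitrary label $y\in\{\pm1\}$. Suppose that Assumption 1 holds and that every unit marginal $u^\top a$ has density at most $D$. Apply Theorem 2 to $\ell_i(s)=\min\{1,\max\{0,1-y_is/\delta\}\}$ on the unit ball.

The expectation of this loss dominates the error $\mathbb{P}(y\,a^\top z\le0)$, and exceeds it by at most $2D\delta$ at unit vectors. By symmetrization and contraction, the expected uniform deviation between the empirical and population losses is $O(K\delta^{-1}\sqrt{q/n})$. So for fixed $K$, $D$ and $\delta$, a homogeneous halfspace whose error is within $(2D+10)\delta$ of the best one is found in polynomial time. For Gaussian $a$, such a guarantee is due to [13].

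## IV. Proofs

We begin with three lemmas on sub-Gaussian vectors. The first is due to van Handel [20], who credits the tensorization argument to J. Liu.

**Lemma 1.** *There is an absolute constant $C_*$ such that, if $a$ satisfies the bound of Assumption 1 and $\epsilon$ is an independent uniform sign, then $\epsilon a/(C_*K)\in\mathcal D$.*

*Proof.* By monotone convergence, it suffices to consider $\varphi(b)=\max_{l\le r}(\alpha_l+\beta_l^\top b)$. Let $\mathbf b=(b_1,\dots,b_N)$ consist of independent copies of $\epsilon a$. These are centered, so $\mathbf b$ is sub-Gaussian with constant $O(K)$, independently of $N$.

Talagrand's comparison theorem [23, Sec. 8.6] gives an absolute $C_*$ such that, for every finite set $\mathcal T$ and every $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\max_{t\in\mathcal T}t^\top\mathbf b\le C_*K\Big(\mathbb{E}\max_{t\in\mathcal T}t^\top\xi+u\max_{t\in\mathcal T}\|t\|\Big).$$

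For nonnegative integers $\nu_1,\dots,\nu_r$ with sum $N$, let $\mathcal T_\nu$ consist of the vectors $(\beta_{l_1},\dots,\beta_{l_N})$ that use each index $l$ exactly $\nu_l$ times. Then

$$\sum_{i=1}^N\varphi(b_i)=\max_\nu\Big\{\nu^\top\alpha+\max_{t\in\mathcal T_\nu}t^\top\mathbf b\Big\}.$$

There are at most $(N+1)^r$ choices of $\nu$, and all these vectors $t$ have norm $O(\sqrt N)$. A union bound gives

$$N\,\mathbb{E}\varphi(\epsilon a)\le\max_\nu\mathbb{E}\Big[\nu^\top\alpha+C_*K\max_{t\in\mathcal T_\nu}t^\top\xi\Big]+O(\sqrt{N\log N}).$$

Each expectation on the right is at most $N\,\mathbb{E}\varphi(C_*K\xi)$. Divide by $N$ and let $N\to\infty$. □

The next lemma follows the idea of [21].

**Lemma 2.** *Let $b$ take finitely many values, with $b/\vartheta\in\mathcal D$ for some $\vartheta\in(0,1)$. Then $b$ and $\xi$ can be coupled so that $\mathbb{E}[\xi\,|\,b]=b$ and the law of $\xi$ given $b$ has a log-concave density with respect to the standard Gaussian measure.*

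*Proof.* Let $b$ take the values $b_l$ with probabilities $\mu_l>0$. Testing with linear functions gives $\mathbb{E}b=0$. Define

$$J(\alpha,\beta)=\mathbb{E}\log\sum_l\mu_le^{\alpha_l+\beta_l^\top\xi}-\sum_l\mu_l(\alpha_l+\beta_l^\top b_l).$$

Adding a common pair to all $(\alpha_l,\beta_l)$ does not change $J$. We may therefore minimize over the subspace $\sum_l\mu_l(\alpha_l,\beta_l)=0$.

Put $\varphi(v)=\max_l(\alpha_l+\beta_l^\top v)$. On this subspace, $\mathbb{E}\varphi(\xi)$ is continuous and positively homogeneous in $(\alpha,\beta)$. It is positive away from the origin, because $\varphi$ is the maximum of affine functions whose weighted average is zero. Moreover,

$$\sum_l\mu_l\beta_l^\top b_l\le\vartheta\,\mathbb{E}\varphi(b/\vartheta)\le\vartheta\,\mathbb{E}\varphi(\xi).$$

Hence $J\ge(1-\vartheta)\mathbb{E}\varphi(\xi)+\log\min_l\mu_l$, so $J$ has a global minimizer. At that point, set

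$$\pi_l(v)=\frac{\mu_le^{\alpha_l+\beta_l^\top v}}{\sum_{l'}\mu_{l'}e^{\alpha_{l'}+\beta_{l'}^\top v}}.$$

Stationarity gives $\mathbb{E}\pi_l(\xi)=\mu_l$ and $\mathbb{E}[\xi\,\pi_l(\xi)]=\mu_lb_l$. Each $\pi_l$ is log-concave. Choosing $b=b_l$ with probability $\pi_l(\xi)$ gives the coupling. □

The following inequality is the key to Theorem 1.

**Lemma 3.** *Every polynomial $P$ satisfies*

$$\sup_{b\in\mathcal D}\mathbb{E}|P(b)-P(0)|\le2\,\mathbb{E}\|\nabla P(\xi)\|+\sup_{b\in\mathcal D}\mathbb{E}\|\nabla^2P(b)\|_*. \tag{12}$$

*Proof.* Let $\Omega$ denote the last supremum. Every $b\in\mathcal D$ has all moments. It is the limit, in every $L^p$ with $p<\infty$, of vectors $\vartheta\,\mathbb{E}[b\,|\,\mathcal F]$ with $\mathcal F$ finite and $\vartheta\uparrow1$. So we may assume that $b$ is coupled with $\xi$ as in Lemma 2.

Condition on $b$, and put $v=\xi-b$. By Caffarelli's theorem [24], a law with a log-concave density relative to the standard Gaussian measure is a 1-Lipschitz image of that measure. Thus $v$ has the law of $\Phi(\xi')$, where $\xi'$ is standard Gaussian, $\Phi$ is 1-Lipschitz, and $\mathbb{E}\Phi(\xi')=0$.

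Let $\xi'_t$ be standard Gaussian with correlation $t$ to $\xi'$. For a polynomial vector field $F$, the Gaussian covariance identity gives

$$\mathbb{E}\,v^\top F(v)=\int_0^1\mathbb{E}\big\langle D\Phi(\xi'_t),\,DF(\Phi(\xi'))\,D\Phi(\xi')\big\rangle\,dt .$$

Since $\|D\Phi\|\le1$, it follows that $|\mathbb{E}\,v^\top F(v)|\le\mathbb{E}\|DF(v)\|_*$.

Apply this to $F(v)=\nabla P(b+sv)$, integrate over $s\in[0,1]$, and average over $b$:

$$\mathbb{E}\big|\mathbb{E}[P(\xi)\,|\,b]-P(b)\big|\le\int_0^1s\,\mathbb{E}\|\nabla^2P((1-s)b+s\xi)\|_*\,ds\le\frac\Omega2 .$$

The last step uses $(1-s)b+s\xi\in\mathcal D$, which follows from convexity. The case $b=0$ gives $|\mathbb{E}P(\xi)-P(0)|\le\Omega/2$. Finally, Pisier's inequality [25] states that $\mathbb{E}|P(\xi)-\mathbb{E}P(\xi)|\le\sqrt{\pi/2}\;\mathbb{E}\|\nabla P(\xi)\|$. Adding these three bounds proves (12). □

*Proof of Theorem 1.* Put $\bar x=\tilde{\mathbb{E}}x$, $S=\tilde{\mathbb{E}}xx^\top$ and $\Sigma=S-\bar x\bar x^\top$. Then $\|\bar x\|\le1$ and $\|S\|_*=1$.

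A fixed symmetric matrix of norm at most one, multiplied by a scalar standard Gaussian, is admissible in (5). For a unit vector $u$ and a symmetric $Q$ with $\|Q\|\le1$, use the matrices

$$\begin{bmatrix}0&u^\top\\u&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&0\\0&Q\end{bmatrix}.$$

A variance is at most the mean square deviation from any constant. Hence, for $\Lambda=\tilde{\mathbb{E}}$,

$$\Lambda\big(u^\top(x-\bar x)\big)^2\le\tau^2,\qquad\Lambda\langle Q,xx^\top-S\rangle^2\le4\tau^2. \tag{13}$$

In particular $\|\Sigma\|\le\tau^2$. The bounds (13) also hold when $\Lambda$ is expectation with $x$ distributed as $w$, because

$$\operatorname{Var}(w^\top Qw)=2\operatorname{tr}(Q\Sigma Q\Sigma)+4\bar x^\top Q\Sigma Q\bar x\le4\tau^2(\operatorname{tr}\Sigma+\|\bar x\|^2)=4\tau^2 .$$

From now on, $\Lambda$ is either of these two functionals. By Cauchy–Schwarz and (13), every polynomial $p$ of degree at most $d$ satisfies

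$$\|\Lambda[p\,(x-\bar x)]\|\le\tau(\Lambda p^2)^{1/2},\qquad\|\Lambda[p\,(xx^\top-S)]\|_*\le2\tau(\Lambda p^2)^{1/2}. \tag{14}$$

For $1\le j\le d$ we also have

$$\Lambda\|x\|^{2j}\le j^j. \tag{15}$$

For $\tilde{\mathbb{E}}$ the left side equals one. For $w$, apply Minkowski's inequality to $\sum_lw_l^2$ and use $\mathbb{E}w_l^{2j}\le(2j-1)!!\,(\mathbb{E}w_l^2)^j$.

The function $b\mapsto\Lambda(b^\top x)^{2j}$ is convex, since its second derivative in any direction is $\Lambda$ applied to a square. For $b\in\mathcal D$, this gives

$$\mathbb{E}_b\,\Lambda(b^\top x)^{2j}\le(2j-1)!!\,\Lambda\|x\|^{2j}\le j^{2j}. \tag{16}$$

Define

$$\Delta_j(b)=\tilde{\mathbb{E}}(b^\top x)^j-\mathbb{E}(b^\top w)^j,\qquad\omega_j=\sup_{b\in\mathcal D}\mathbb{E}|\Delta_j(b)|.$$

Then $\omega_1=\omega_2=0$. Write $\Lambda'$ for the difference of the two functionals. For $j\ge3$,

$$\nabla\Delta_j(b)=j\Big(\Delta_{j-1}(b)\,\bar x+\Lambda'\big[(b^\top x)^{j-1}(x-\bar x)\big]\Big),$$

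$$\nabla^2\Delta_j(b)=j(j-1)\Big(\Delta_{j-2}(b)\,S+\Lambda'\big[(b^\top x)^{j-2}(xx^\top-S)\big]\Big).$$

By (14) and (16), every $b\in\mathcal D$ satisfies

$$\mathbb{E}\|\nabla\Delta_j(b)\|\le j\,\omega_{j-1}+2j^j\tau,\qquad\mathbb{E}\|\nabla^2\Delta_j(b)\|_*\le j^2\omega_{j-2}+4j^j\tau .$$

Since $\Delta_j(0)=0$, Lemma 3 yields

$$\omega_j\le2j\,\omega_{j-1}+j^2\omega_{j-2}+8j^j\tau .$$

By induction $\omega_j\le(4j)^j\tau$, because the three terms are at most $1/2$, $1/16$ and $1/8$ of this value. The function $|\Delta_j|$ is even and homogeneous of degree $j$, so Lemma 1 gives (8). □

The next three lemmas use the normalization of Section II. The first is a standard approximation argument.

**Lemma 4.** *Let $\psi(s)=\delta+3(4d)^{-d/2}s^d$. For every $\lambda$-Lipschitz $\ell:\mathbb{R}\to[0,1]$, one can compute a polynomial $p$ of degree at most $d$ such that $p\le\ell\le p+2\psi$ on $\mathbb{R}$. The coefficients of $p+2\psi$ have magnitude at most $4^d$.*

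*Proof.* On $[-4\sqrt d,4\sqrt d]$, replace $\ell$ by a piecewise linear interpolant within $\delta/2$. Jackson's theorem approximates this interpolant by a polynomial $\bar p$ of degree at most $d$, with error at most $24\lambda/\sqrt d\le\delta/2$. Thus $|\bar p|\le2$ on the interval.

Outside the interval, Chebyshev's growth bound gives $|\bar p(s)|\le2(4d)^{-d/2}s^d$, and also $(4d)^{-d/2}s^d\ge1$. Hence $|\bar p-\ell|\le\psi$ everywhere. Take $p=\bar p-\psi$.

The Chebyshev coefficients of $\bar p$ have magnitude at most $4$, and the coefficients of the $j$th Chebyshev polynomial have magnitude at most $3^j$. So the coefficients of $p+2\psi=\bar p+\psi$ are bounded by $6\cdot3^d+4\le4^d$. □

**Lemma 5.** *If $n\ge Cq^{d+2}$ for a suitable $C=C(d,\tau)$, then with probability at least $1-1/(2q)$, all tensors $U$ of order $1\le j\le d$ satisfy*

$$\frac1n\sum_{i=1}^n|\langle U,\bar a_i^{\otimes j}\rangle|\le\mathbb{E}|\langle U,a^{\otimes j}\rangle|+\tau\|U\|_F. \tag{17}$$

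*Proof.* By symmetrization and contraction, the expected maximal deviation over $\|U\|_F\le1$ is at most $4(\mathbb{E}\|a\|^{2j}/n)^{1/2}$. Lemma 1 gives $\mathbb{E}\|a\|^{2j}\le(dq)^d$. Apply Markov's inequality and a union bound over $j$. □

Taking $U=uu^\top$ in (17) shows that

$$\frac1n\sum_{i=1}^n(u^\top\bar a_i)^2\le2\qquad\text{for all unit }u. \tag{18}$$

**Lemma 6.** *Suppose that (17) holds and $g_{\check X}(\tilde{\mathbb{E}})\le\tau$. Then the point $z$ recorded in line 5 satisfies $\mathbb{E}f^G(z)\le\tilde f(\tilde{\mathbb{E}})+6\delta$.*

*Proof.* For $i\in G$, Lemma 4 gives

$$\mathbb{E}\,\ell_{ki}(a_i^\top w)\le\tilde{\mathbb{E}}p_{ki}(a_i^\top x)+2\,\tilde{\mathbb{E}}\psi(\bar a_i^\top x)+4^d\sum_{j=1}^d|\Delta_j(\bar a_i)|. \tag{19}$$

Sum over $G$ and divide by $n$. The first term contributes at most $\tilde f(\tilde{\mathbb{E}})+c_k$. The other two terms are nonnegative, so their sums may be extended to all clean rows.

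Cauchy–Schwarz gives $\|\Lambda x^{\otimes j}\|_F^2\le\Lambda\|x\|^{2j}$. By (17) and the first inequality in (16), the average of $\tilde{\mathbb{E}}(\bar a_i^\top x)^d$ is at most $(d-1)!!+\tau\le2d^{d/2}$. The second term thus contributes at most $2(\delta+6\cdot2^{-d})\le4\delta$.

By Theorem 1, (15) and (17), the average of $|\Delta_j(\bar a_i)|$ is at most $(4j)^j\tau+2j^{j/2}\tau\le2(4j)^j\tau$. The third term thus contributes at most $2d(16d)^d\tau\le\delta$. Therefore

$$\mathbb{E}f_k^G(w)-c_k\le\tilde f(\tilde{\mathbb{E}})+5\delta\qquad k\in\{0,\dots,m\}.$$

By (18), each $f_k^G$ is $2\lambda$-Lipschitz. Since $\|\Sigma\|\le\tau^2$, the Gaussian Poincaré inequality gives $\mathbb{E}|f_k^G(w)-\mathbb{E}f_k^G(w)|\le2\lambda\tau$. Taking the maximum over $k$ thus costs at most $2(m+1)\lambda\tau$.

Finally, projection onto the ball moves $w$ by at most $\frac12\big|\|w\|^2-1\big|$. This has mean at most $\tau$, by (13) with $Q=I$. The total additional cost is at most $2(m+2)\lambda\tau\le\delta$. □

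*Proof of Theorem 2.* Assume (17), which depends only on the clean rows. Let $x^\star$ be the unit vector obtained from a minimizer of (3), and put $X^\star=X(x^\star)$. In a given round, define

$$s^2=\mathbb{E}_{M\sim\mathcal C}\langle M,X^\star-\check X\rangle^2,$$

and call the round *tight* if $s\le s_0$.

*Tight rounds.* Take $\tilde{\mathbb{E}}'$ in (7) to be evaluation at $x^\star$. Since $p_{ki}\le\ell_{ki}$ and $\ell_{ki}\ge0$ on the whole line, $\tilde f(\tilde{\mathbb{E}}')\le f^\star$. In a tight round we therefore have

$$\tilde f(\tilde{\mathbb{E}})+\eta\, g_{\check X}(\tilde{\mathbb{E}})^2\le f^\star+2\delta .$$

As $\tilde f\ge-1$ and $f^\star\le1$, this gives $g_{\check X}(\tilde{\mathbb{E}})^2\le4/\eta=\tau^2$. Lemma 6 yields $\mathbb{E}f^G(z)\le f^\star+8\delta$. By Markov's inequality for $f^G+1\ge0$, the recorded point satisfies (9) with probability at least $\delta/11$.

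*Other rounds.* If $s>s_0$, the centered Gaussian variable $\langle M,X^\star-\check X\rangle$ exceeds $s_0$ with probability at least $0.15$.

Clipping changes a real number $t$ by at most $t^2/(4B)$, so $\pm(M-\bar M)\preceq M^2/(4B)$. Since $\mathbb{E}M^2\preceq I$,

$$\mathbb{E}|\langle M-\bar M,X^\star-\check X\rangle|\le\frac1{2B}.$$

This error exceeds $s_0/2$ with probability at most $1/(Bs_0)=0.05$. Hence, with probability at least $0.1$,

$$\langle\bar M,X^\star-\check X\rangle\ge s_0/2. \tag{20}$$

*Counting rounds.* The potential $\Psi(H)=\log\operatorname{tr}e^H-\langle H,X^\star\rangle$ is nonnegative, and $\Psi(0)=\log(q+2)$. The Golden–Thompson inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give

$$\Psi(H+\theta\bar M)-\Psi(H)\le-\theta\langle\bar M,X^\star-\check X\rangle+\theta^2B^2 .$$

Under (20), the right side is at most $-s_0^4/6400$. So (20) cannot hold in all $T$ rounds.

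Given the past, each round is tight or satisfies (20) with probability at least $0.1$. A tight round therefore occurs with probability at least $10^{-T}$. The rounding in the first tight round uses fresh randomness. Thus a run succeeds with probability at least $10^{-T}\delta/11$, which is at least $q^{-C}$ because $T=O(s_0^{-4}\log q)$. □

*Proof of Theorem 3.* We use the following result of Harrow and Montanaro [26]. From a 3-SAT formula with $N$ clauses, one can construct a Hermitian operator $0\preceq W\preceq I$ on $\mathbb{C}^{\nu\times\nu}$, where $\nu$ and the construction time are $\exp(\sqrt N\operatorname{polylog}N)$. The maximum of $\langle Z,WZ\rangle$ over unit rank-one matrices $Z$ is $1$ if the formula is satisfiable, and at most $1/2$ otherwise. The link between this problem and fourth moments comes from [27].

Let $\mathcal S$ be the span of the eigenvectors of $W$ with eigenvalue at least $0.9$, viewed as a real Euclidean space of dimension $q$. In the satisfiable case, $\mathcal S$ contains a unit rank-one matrix. Otherwise, the projection of any unit rank-one matrix onto $\mathcal S$ has squared norm at most $5/9$. In that case every $Z$ in the unit ball of $\mathcal S$ has $\|Z\|^2\le5/9$.

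Let $u,v\in\mathbb{C}^\nu$ be independent standard complex Gaussian vectors, and let $a$ be the projection of $\sqrt2\,uv^*$ onto $\mathcal S$. For $Z\in\mathcal S$ with $\|Z\|_F\le1$, the variable $s=\langle a,Z\rangle=\sqrt2\operatorname{Re}(u^*Zv)$ is, given $v$, centered Gaussian with variance $\|Zv\|^2$. Hence

$$\mathbb{E}s^2=\|Z\|_F^2,\qquad\mathbb{E}s^4=3\big(\|Z\|_F^4+\|Z^*Z\|_F^2\big),\qquad\mathbb{E}s^{2j}\le(2j-1)!!\,j!.$$

So $a$ has identity covariance and is sub-exponential with an absolute constant. The maximum of $\mathbb{E}s^4$ over the ball is $6$ in the satisfiable case and at most $14/3$ otherwise.

Take $\ell(s)=1-\min\{1,10^{-4}s^4\}$. Truncating $s^4$ at $10^4$ lowers its mean by at most $10^{-4}\,\mathbb{E}s^8<0.26$. The minimum of $\mathbb{E}\ell(s)$ is therefore at most $1-5.74\cdot10^{-4}$ in the satisfiable case, and at least $1-4.67\cdot10^{-4}$ otherwise.

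Draw polynomially many rows, with $n\ge q^C$ and $n/q$ above a large absolute constant. By symmetrization and contraction, the empirical loss is uniformly within $10^{-5}$ of its mean with probability at least $0.99$. The value found by the assumed algorithm then decides satisfiability with probability above $2/3$. □

*Proof of Theorem 4.* Put $\kappa=(1-2\varepsilon-h)/5$, $K_1=2C_*K$ and $C_0=\max\{1,K_1,1/\rho\}/\kappa$. We assume two events, each of probability at least $1-1/(2q)$ when $n\ge q^C$.

- The event (17) holds for the parameters $R=1$, $L=12C_0^3$, $m=0$ and $\delta=\kappa/9$. In the original scale, (18) gives $\frac1n\sum_i(u^\top\bar a_i)^2\le K_1^2$ for all unit $u$.
- For every unit $u$, at most $(h+\kappa)n$ clean rows satisfy $|u^\top\bar a_i|\le\rho$. This follows from the Vapnik–Chervonenkis inequality for slabs.

*A computable measure of the error.* Let $e_i(z)=y_i-a_i^\top z$. Suppose that at least $(h+3\kappa)n$ indices in $G$ satisfy $|e_i(z)|\le t$. At most $\kappa n$ indices have $|\zeta_i|>\sigma/\kappa$. So one of these indices satisfies both $|\zeta_i|\le\sigma/\kappa$ and $|a_i^\top(z-z^\circ)|\ge\rho\|z-z^\circ\|$. It follows that

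$$\|z-z^\circ\|\le C_0(t+\sigma). \tag{21}$$

Let the score $V(z)$ be the $\lceil(1-\varepsilon-\kappa)n\rceil$-th smallest of the numbers $|e_i(z)|$. At least $(1-2\varepsilon-\kappa)n$ of the indices with $|e_i(z)|\le V(z)$ lie in $G$, so (21) applies with $t=V(z)$. By Markov's inequality, all but $\kappa n$ indices in $G$ satisfy $|e_i(z)|\le(K_1\|z-z^\circ\|+\sigma)/\kappa$. Hence

$$\|z-z^\circ\|\le C_0(V(z)+\sigma),\qquad V(z)\le C_0(\|z-z^\circ\|+\sigma). \tag{22}$$

*One stage.* Given $z$, put $V=V(z)$, and do nothing if $V=0$. Otherwise set $t=V/(6C_0^2)$, $c_0=0$ and

$$\ell_{0i}(s)=\min\{1,\,|e_i(z)-2C_0Vs|/t\}.$$

These losses are $12C_0^3$-Lipschitz. Repeat Algorithm 1 often enough that, by Theorem 2, some recorded point satisfies (9) except with probability $e^{-n}$. Each recorded point $v$ gives a candidate $z+2C_0Vv$. Among these candidates and $z$ itself, keep the one with the smallest score.

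We claim that the score is halved whenever $\sigma\le\kappa t$. By (22), the vector $(z^\circ-z)/(2C_0V)$ then lies in the unit ball, and its objective value is at most $\varepsilon+\sigma/t\le\varepsilon+\kappa$. By (9), some candidate $z'$ satisfies

$$\frac1n\sum_{i\in G}\min\{1,|e_i(z')|/t\}\le\varepsilon+2\kappa .$$

Thus at least $(1-2\varepsilon-2\kappa)n=(h+3\kappa)n$ indices in $G$ have $|e_i(z')|\le t$. By (21), $\|z'-z^\circ\|\le2C_0t$. By (22), $V(z')\le3C_0^2t=V/2$, as claimed.

After $N$ stages started at $z^0$, we therefore have

$$V(z)\le\max\{2^{-N}V(z^0),\ 6C_0^2\sigma/\kappa\}. \tag{23}$$

Taking $z^0=0$ and using (22) proves the first statement.

*Exact recovery.* Let $\sigma=0$. We remove outliers by an argument in the style of Tardos [28]. Maintain a set $\mathcal I$ that contains every $i\in G$ with $a_i\ne0$, starting from all nonzero rows. Solve the linear program

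$$\mu=\min_z\max_{i\in\mathcal I}\frac{|e_i(z)|}{\|a_i\|},$$

and let $z^0$ be a minimizer. If $\mu=0$, then $z^0$ fits all of $G$, and (21) gives $z^0=z^\circ$.

Suppose that $\mu>0$. Clean rows have norm at most $K_1\sqrt n$, so $V(z^0)\le\mu K_1\sqrt n$. By (22) and (23), $O(\log n)$ stages from $z^0$ produce a point $z$ with $\|z-z^\circ\|<\mu/2$. Delete from $\mathcal I$ every $i$ with $|e_i(z)|\ge\mu\|a_i\|/2$.

No index of $G$ is deleted. By the definition of $\mu$, some $i\in\mathcal I$ has $|e_i(z^\circ)|\ge\mu\|a_i\|$, and this index is deleted. After at most $\varepsilon n$ such passes, the linear program has value zero and returns $z^\circ$. □

## V. Conclusion

For every sub-Gaussian design with a large enough polynomial number of rows, a restarted sequence of penalized semidefinite relaxations solves nonconvex regression with bounded Lipschitz losses over a fixed ball, globally and to any fixed additive accuracy. The argument rests on a dimension-free bound for Gaussian rounding, and the guarantee does not extend to sub-exponential designs under the randomized exponential time hypothesis. With a small-ball bound, the method attains the optimal breakdown point and recovers a noiseless model in finitely many rounds. The degree of the running time in our analysis is exponential in a power of the inverse accuracy, and we do not know whether it can be made polynomial.

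## References

[1] M. Kheirandishfard, F. Zohrizadeh, S. R. Alimo, F. Kamangar, and R. Madani, "Sequential convex programming revisited," in *IEEE CDC*, 2021.

[2] Y. She and A. B. Owen, "Outlier detection using nonconvex penalized regression," *J. Amer. Statist. Assoc.*, vol. 106, pp. 626–639, 2011.

[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, pp. 1348–1360, 2001.

[4] T. Lipp and S. Boyd, "Variations and extension of the convex–concave procedure," *Optim. Eng.*, vol. 17, pp. 263–287, 2016.

[5] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *STOC*, 2007.

[6] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," in *SOSA*, 2019.

[7] S. Karmalkar, A. R. Klivans, and P. K. Kothari, "List-decodable linear regression," in *NeurIPS*, 2019.

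[8] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," in *SODA*, 2020.

[9] M. Ivkov and P. K. Kothari, "List-decodable covariance estimation," in *STOC*, 2022.

[10] A. Bakshi, P. K. Kothari, G. Rajendran, M. Tulsiani, and A. Vijayaraghavan, "Efficient certificates of anti-concentration beyond Gaussians," in *FOCS*, 2024.

[11] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, "SoS certifiability of subgaussian distributions and its algorithmic applications," in *STOC*, 2025.

[12] A. Bakshi and A. Prasad, "Robust linear regression: Optimal rates in polynomial time," in *STOC*, 2021.

[13] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Agnostic proper learning of halfspaces under Gaussian marginals," in *COLT*, 2021.

[14] I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren, "Algorithms and SQ lower bounds for robustly learning real-valued multi-index models," arXiv:2505.21475, 2025.

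[15] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, "Agnostically learning halfspaces," *SIAM J. Comput.*, vol. 37, pp. 1777–1805, 2008.

[16] B. Barak, J. A. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," in *STOC*, 2014.

[17] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," in *STOC*, 2007.

[18] A. Naor, O. Regev, and T. Vidick, "Efficient rounding for the noncommutative Grothendieck inequality," in *STOC*, 2013.

[19] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, pp. 793–815, 1984.

[20] R. van Handel, "On the subgaussian comparison theorem," arXiv preprint, 2025.

[21] D. M. Hua, A. Song, and S. Tudose, "On Talagrand's convexity conjecture," arXiv preprint, 2026.

[22] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, pp. 796–817, 2001.

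[23] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, pp. 547–563, 2000.

[25] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[26] A. W. Harrow and A. Montanaro, "Testing product states, quantum Merlin-Arthur games and tensor optimization," *J. ACM*, vol. 60, no. 1, 2013.

[27] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *STOC*, 2012.

[28] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.*, vol. 34, pp. 250–256, 1986.
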